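Claude

*Autonomous unpublished manuscript*

*Research Article*

# Bounded Weight Sequences of Interval and Other Piecewise Analytic Neural Networks Converge without Smoothing for Learning Rates $O(k^{-a})$, $a>1/2$

The weights of an interval neural network may oscillate during training because the error function contains their absolute values. Smoothing stops the oscillation, but it changes the network. We prove that smoothing is not needed for convergence. If the learning rates have infinite sum and are $O(k^{-a})$ for some $a>1/2$, then every bounded weight sequence converges to a single generalized stationary point. This holds for batch and cyclic learning, and almost surely for stochastic learning. It holds for every locally Lipschitz error function whose summands and generalized gradients are definable on balls in a polynomially bounded o-minimal structure, and hence for piecewise analytic interval networks and ReLU networks of any depth. In this generality, convergence was known for the deterministic subgradient method with rates of order $1/k$. For stochastic learning in this class of functions, the exponent $1/2$ is optimal.

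## 1. Introduction

Interval neural networks propagate intervals instead of numbers. They were introduced for learning from imprecise data [1, 2], and the same computation is now used to train certifiably robust networks [3]. Their error functions are not differentiable where a weight vanishes. In [4], Yang and Wu observed that the weights oscillate during gradient training. They replaced the absolute value by a smooth function and proved convergence for the modified network, assuming bounded weights, a small learning rate, and a thin stationary set. This leaves the question of when the weights of the original network converge.

For analytic error functions, convergence of the weights follows from the Łojasiewicz inequality [5, 6]. Much less is known without smoothness. In [7, 8], it was shown for bounded stochastic subgradient and backpropagation sequences on definable functions that the error converges and the accumulation points are stationary. In [9], nonconvergent examples were constructed outside the definable class. In [10], convergence rates for subgradient descent were studied by means of stratifications.

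The closest result is due to Lai and Song [11]. They proved that bounded deterministic subgradient sequences converge for locally Lipschitz functions definable in a polynomially bounded structure, if the learning rates decrease and are of order $1/k$. Their estimate reaches other rates only through summability conditions whose exponents depend on the function. In [12], Kong gave a nonconvergent semialgebraic mini-batch example with $\sum\eta_k^2=\infty$, and noted that it does not settle the square-summable case.

In this paper, we prove convergence of bounded sequences for the same class of functions and all nonsummable rates $\eta_k=O(k^{-a})$ with $a>1/2$. The theorem covers backpropagation, cyclic and stochastic sampling, and, for nonincreasing rates, momentum. It requires no convexity and no condition on the stationary set or on how the kinks meet. The main step is a bound on the oscillation itself: within a fixed ball, $m$ batch steps with rates at most $\eta$ raise the error by at most $C_\varepsilon\eta m^\varepsilon$, for every $\varepsilon>0$.

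The proof tests the gradients against Lipschitz vector fields tangent to the kinks. Such fields come from the theory of Lipschitz stratifications [13–15], which is also used in [11]. We construct the ones we need from the finiteness principle of Fefferman and Shvartsman [16]. We then combine them with the dyadic estimate behind Young's integral [17] and a rescaling argument of the kind used by Simon [18].

Section 2 collects the tools that we quote. Section 3 describes the networks, and Section 4 the learning algorithms. The theorems are stated in Section 5. Section 6 treats the critical rate $k^{-1/2}$. The proofs are in the appendix.

## 2. Tame Functions and Conservative Fields

We fix a polynomially bounded o-minimal structure on the real field, and "definable" refers to this structure. The main example is $\mathbb R_{\rm an}$, which contains all semialgebraic sets and the restrictions of analytic functions to compact boxes. We freely use definable choice, $C^1$ cell decomposition, the monotonicity theorem, and uniform finiteness in families [19]. A function or set-valued map on $\mathbb R^n$ is called *tame* if its graph over every closed ball is definable.

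Let $E:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A *conservative field* for $E$ [8] is a locally bounded set-valued map $D$, with nonempty values and closed graph, such that along every absolutely continuous curve $x(s)$, for almost every $s$,

$$\frac{d}{ds}E(x(s))=\langle g,x'(s)\rangle\quad\text{for all }g\in D(x(s)).\tag{2.1}$$

If $E$ is tame, its Clarke subdifferential $\partial E$ is a tame conservative field [7, 8].

We need three further results.

**(F1) Preparation theorem** [20, Theorem 2.1]. If $h:\mathbb R^m\times\mathbb R\to\mathbb R$ is definable, then $\mathbb R^{m+1}$ is covered by finitely many definable sets, on each of which

$$h(\sigma,s)=h_0(\sigma)\,|s-\vartheta(\sigma)|^{r}\,U(\sigma,s),\qquad s\ne\vartheta(\sigma),\qquad |U-1|<\tfrac12.\tag{2.2}$$

Here $r$ is a constant and $h_0,\vartheta,U$ are definable.

**(F2) Limit sets** [21, 22]. The Hausdorff limit of a sequence taken from a bounded definable family of nonempty compact sets is definable.

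**(F3) Finiteness principle** [16]. Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If the restriction to every set of at most $2^{m+1}$ points has a $1$-Lipschitz selection, then there is an $L$-Lipschitz selection on the whole space, where $L$ depends only on $m$.

## 3. Interval Neural Network

A continuous function on $\mathbb R$ is *piecewise analytic* if it has a locally finite set of breakpoints and, on each closed piece, agrees with a function analytic near that piece. Examples are the logistic function, $\tanh$, ReLU, and the absolute value.

An interval is described by its midpoint and radius, marked by superscripts $C$ and $R$. Let the activation $f$ be nondecreasing and piecewise analytic. A neuron with weights $w_i$, an optional bias $w_0$, and incoming intervals $(h_i^C,h_i^R)$ computes

$$s^C=w_0+\sum_{i\ge1}w_ih_i^C,\qquad s^R=\sum_{i\ge1}|w_i|h_i^R,\tag{3.1}$$

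and returns $[f(s^C-s^R),f(s^C+s^R)]$. The output neuron omits $f$. We allow any number of layers and collect the parameters in $W\in\mathbb R^n$. For $J$ samples with outputs $y_j$ and targets $o_j$, and for $\beta\in(0,1)$, the error used in [4] is

$$E=\sum_{j=1}^JE_j,\qquad E_j=\frac\beta2\left(o_j^C-y_j^C\right)^2+\frac{1-\beta}2\left(o_j^R-y_j^R\right)^2.\tag{3.2}$$

More generally, we call a network *piecewise analytic* if each $E_j$ is a finite composition of real analytic functions $\mathbb R^m\to\mathbb R$ and piecewise analytic functions of one variable. This includes ReLU networks with max pooling and the quadratic or softmax cross-entropy error.

Backpropagation applies the chain rule formally, using at each breakpoint a value between the two one-sided derivatives. Let $D_j(W)$ be the set of all vectors obtained for $E_j$ in this way. Then $E_j$ and $D_j$ are tame in $\mathbb R_{\rm an}$, and $D_j$ is conservative [8]. Indeed, along an absolutely continuous curve, each intermediate quantity has derivative zero at almost every time at which it equals a breakpoint, so (2.1) holds.

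If the activation of an interval network is analytic, then $E(W)=G(W,|W|)$ with $G$ analytic and $|W|$ taken coordinatewise. Taking limits of gradients from the open orthants gives

$$\partial E(W)=\left\{\nabla_1G+\operatorname{diag}(\varsigma)\nabla_2G:\ \varsigma\in[-1,1]^n,\ \varsigma_i=\operatorname{sign}W_i\text{ if }W_i\ne0\right\}.\tag{3.3}$$

## 4. Gradient Algorithms without Smoothing

### *4.1. Learning Modes*

Fix selections $g_j(W)\in D_j(W)$, an initial vector $W^1$, and deterministic learning rates $\eta_k>0$. Put $t_k=\sum_{i<k}\eta_i$. The *batch* and *stochastic* modes are $W^{k+1}=W^k-\eta_kG^k$ with, respectively,

$$G^k=\sum_{j=1}^Jg_j(W^k),\qquad G^k=Jg_{j_k}(W^k),\tag{4.1}$$

where the $j_k$ are independent and uniform on $\{1,\dots,J\}$. Either mode can be used with *momentum* $\nu\in(0,1)$:

$$W^{k+1}=W^k-\eta_km^k,\qquad m^k=\nu m^{k-1}+(1-\nu)G^k,\qquad m^0=0.\tag{4.2}$$

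In the *cyclic* mode, $W^{k+1}$ is obtained from $W^k$ by applying each of the $J$ maps $W\mapsto W-\eta_kg_j(W)$ once. The order is arbitrary and may change with $k$.

### *4.2. A Common Form*

All these algorithms can be written as

$$W^{k+1}=W^k-\eta_k\left(g^k+e^k\right),\qquad g^k\in\sum_{j=1}^JD_j\left(W^{k,j}\right).\tag{4.3}$$

Here $W^{k,j}$ is the point at which the $j$th gradient is evaluated, and $e^k$ accounts for sampling and momentum.

## 5. Convergence Theorems

We use the following assumptions.

$(A1)$ $E=\sum_{j=1}^JE_j$, where each $E_j$ is locally Lipschitz and tame, and $D_j$ is a tame conservative field for $E_j$.

$(A2)$ The sequence $\{W^k\}$ is bounded.

$(A3)$ $\sum\eta_k=\infty$, and $\eta_k=O(k^{-a})$ for some $a>1/2$.

$(A4)$ There are $b>1/2$ and $M$ such that, for all large $k$, all $j$, and all $l>k$,

$$\left\|W^{k,j}-W^k\right\|\le Mk^{-b},\qquad\Big\|\sum_{i=k}^{l-1}\eta_ie^i\Big\|^2\le Mk^{-b}(t_l-t_k).\tag{5.1}$$

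By Section 3, every piecewise analytic network satisfies $(A1)$. Assumption $(A2)$ is necessary for convergence. The first theorem replaces the monotonicity of the error, which fails without smoothing.

**Theorem 5.1.** *Assume $(A1)$. For every closed ball $K$ and $\varepsilon\in(0,1)$, there is $C$ with the following property. If $k<l$ and $W^k,\dots,W^l\in K$ are batch iterates, without momentum and with learning rates at most $\eta$, then*

$$E\left(W^l\right)+\frac{\|W^l-W^k\|^2}{2(t_l-t_k)}\le E\left(W^k\right)+C\eta\,(l-k)^\varepsilon.\tag{5.2}$$

**Theorem 5.2.** *Let $\{W^k\}$ satisfy* (4.3) *and $(A1)$–$(A4)$. Then there is a point $W^*$ such that*

$$\lim_{k\to\infty}W^k=W^*,\qquad0\in\operatorname{conv}\sum_{j=1}^JD_j(W^*).\tag{5.3}$$

*Moreover, for some $\gamma>0$,*

$$\left\|W^k-W^*\right\|=O\left(t_k^{-\gamma}\right),\qquad\left|E\left(W^k\right)-E(W^*)\right|=O\left(t_k^{-1-2\gamma}\right).\tag{5.4}$$

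**Theorem 5.3.** *Assume $(A1)$ and $(A3)$. When momentum is used, assume also that $\eta_k$ is nonincreasing.*

*(a) In the batch and cyclic modes, every bounded weight sequence satisfies* (5.3) *and* (5.4)*. In the stochastic mode, these conclusions hold almost surely on the event that the sequence is bounded.*

*(b) For an interval network with analytic activation, trained in the batch or stochastic mode by backpropagation with one fixed value of $\operatorname{sign}0$ in $[-1,1]$, the limit in (a) satisfies $0\in\partial E(W^*)$.*

*(c) Suppose that $E(W)\to\infty$ as $\|W\|\to\infty$, as happens when weight decay is added to* (3.2)*. Given $W^1$ and $a>1/2$, there is $\eta_0>0$ such that the batch iterates without momentum are bounded whenever $\eta_k\le\eta_0k^{-a}$ for all $k$.*

## 6. An Example at the Critical Learning Rate

The following example uses the reflection mechanism of Kong [12]. Let $E_1(w)=|w-1|$ and $E_2(w)=|w+1|$. Run the stochastic mode with $w^1=0$, $\operatorname{sign}0=0$, and $\eta_k=k^{-a}$, where $0<a\le1/2$. Outside $[-1,1]$ every step points inward, so $|w^k|\le3$.

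Put $\chi_k=1$ if $j_k=1$, and $\chi_k=-1$ otherwise. Then

$$w^{k+1}-w^k\ge2\eta_k\chi_k\ \text{ if }w^k<1,\qquad w^{k+1}-w^k\le2\eta_k\chi_k\ \text{ if }w^k>-1.\tag{6.1}$$

If $w^k$ converged, one of these cases would apply for all large $k$. Since $\sum\eta_k^2=\infty$, the partial sums of $\sum\eta_k\chi_k$ are almost surely unbounded in both directions. This would contradict $|w^k|\le3$. Hence the sequence almost surely does not converge.

Thus, for $\eta_k=k^{-a}$ with $0<a\le1$, bounded stochastic learning converges almost surely for all errors satisfying $(A1)$ if and only if $a>1/2$. We do not claim this optimality for each individual architecture or mode. Borderline rates such as $k^{-1/2}/\log(k+1)$ are not decided here.

## Appendix

Lemmas A.1–A.4 concern the geometry of $E$, and Lemmas A.5 and A.6 concern the learning paths. The theorems are proved afterwards.

Assume $(A1)$ and fix a closed ball $K$. Let $B\ge1$ bound $\sum_j\sup\{\|g\|:g\in D_j(x),\ x\in K\}$. The letter $c$ denotes positive constants that may change from line to line.

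**Lemma A.1.** *Let $h_\sigma:(0,1)\to\mathbb R$ be a definable family. There are $C$ and $m$ such that, for each $\sigma$, there is a set $Z\subset[0,1]$ of at most $m$ points, containing $0$ and $1$, off which $h_\sigma$ is $C^1$ and*

$$|h_\sigma'(s)|\le\frac{C|h_\sigma(s)|}{\operatorname{dist}(s,Z)}.\tag{A.1}$$

*Proof.* Apply (F1) to $h_\sigma$ and $h_\sigma'$, both set to zero where undefined. By uniform finiteness, there is $Z$ of bounded size such that, on each component of $(0,1)\setminus Z$, the function $h_\sigma$ is $C^1$ and each of $h_\sigma,h'_\sigma$ has a single expression (2.2). The centres $\vartheta(\sigma)$ lie outside that component.

Put $d=\operatorname{dist}(s,Z)$. On $[s,s+d/2]$, the distances to the centres change by at most a factor $2$. Only finitely many exponents occur, so on this interval $|h_\sigma|\le c|h_\sigma(s)|$ and $|h_\sigma'|\ge|h_\sigma'(s)|/c$, with $c$ independent of $\sigma$. The mean value theorem gives (A.1). □

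For $w=(u,\lambda_1,\dots,\lambda_J)\in\mathbb R^{n+J}$, write $u(w)=u$ and $\lambda(w)=\sum_j\lambda_j$. Put $\Phi(x)=(x,E_1(x),\dots,E_J(x))$, and define the linear space

$$T(x)=\{w:\ \langle g,u\rangle=\lambda_j\text{ for all }j\text{ and all }g\in D_j(x)\}.\tag{A.2}$$

For a definable curve $y$ in $K$, (2.1) gives $(\Phi\circ y)'(s)\in T(y(s))$ outside a definable null set, that is, outside a finite set.

Let $x\in S\subset K$. We say that $w$ *extends from $x$ to $S$ with constant $L$* if there is an $L$-Lipschitz map $\Xi:S\to\mathbb R^{n+J}$ with

$$\Xi(x)=w,\qquad\Xi(y)\in T(y),\qquad|\lambda(\Xi(y))-\lambda(w)|\le|E(y)-E(x)|\quad(y\in S).\tag{A.3}$$

Put $N=2^{n+J+1}$. Let $A(x)$ be the set of vectors that extend with constant $1$ from $x$ to $\{x,y_1,\dots,y_N\}$ for all $y_1,\dots,y_N\in K$. The map $A$ is definable because $N$ is fixed. Also $0\in A(x)\subset T(x)$, and $rA(x)\subset A(x)$ for $0\le r\le1$.

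**Lemma A.2.** *(a) Every $w\in A(x)$ extends from $x$ to $K$ with a constant $L$ depending only on $n+J$.*

*(b) Let $x_\sigma:(0,1)\to K$ be a definable family of curves. There are $C\ge1$ and $m$ such that, for each $\sigma$, there is a set $Z_\sigma\subset[0,1]$ of at most $m$ points, containing $0$ and $1$, off which $\Phi\circ x_\sigma$ is $C^1$ and*

$$\frac{\operatorname{dist}(s,Z_\sigma)}{C}\,(\Phi\circ x_\sigma)'(s)\in A(x_\sigma(s)).\tag{A.4}$$

*Proof.* (a) Assign to $y\in K$ the compact convex set

$$\{w'\in T(y):\ \|w'-w\|\le\|y-x\|,\ |\lambda(w')-\lambda(w)|\le|E(y)-E(x)|\}.$$

Since $w\in A(x)$, these sets are nonempty and have a $1$-Lipschitz selection on any $N$ points. The set at $x$ is $\{w\}$. Now apply (F3).

(b) Put $w=(\Phi\circ x_\sigma)'(s)$, or $w=0$ if the derivative does not exist. For $\mathbf y\in K^N$, consider the numbers $r\in[0,1]$ for which $rw$ extends with constant $1$ from $x_\sigma(s)$ to $\{x_\sigma(s),y_1,\dots,y_N\}$. They form an interval containing $0$. Let $r_\sigma(s,\mathbf y)$ be its supremum, and let $r_\sigma(s)=\inf_{\mathbf y}r_\sigma(s,\mathbf y)$.

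For $\zeta>0$, choose points $y_1(s),\dots,y_N(s)$, definably in $(\sigma,\zeta,s)$, with

$$r_\sigma(s,\mathbf y(s))\le r_\sigma(s)+\zeta.$$

Put $y_0=x_\sigma$. Apply Lemma A.1 to all coordinates of $\Phi(y_i)-\Phi(y_{i'})$ and to all $E(y_i)-E(y_0)$. Since $\Phi$ is Lipschitz on $K$, we obtain a set $Z_{\sigma,\zeta}$ of bounded size, off which each $\Phi\circ y_i$ is $C^1$, the vector $w_i=(\Phi\circ y_i)'$ belongs to $T(y_i)$, and

$$\|w_i-w_{i'}\|\le\frac Cd\|y_i-y_{i'}\|,\qquad|\lambda(w_i)-\lambda(w_0)|\le\frac Cd|E(y_i)-E(y_0)|.$$

Here $d=\operatorname{dist}(s,Z_{\sigma,\zeta})$, and $C\ge1$ does not depend on $(\sigma,\zeta)$. Therefore $\Xi(y_i)=(d/C)w_i$ is a well-defined extension with constant $1$. It follows that

$$r_\sigma(s)+\zeta\ge\operatorname{dist}(s,Z_{\sigma,\zeta})/C.$$

For fixed $\sigma$, let $\zeta\to0$ along a sequence for which $Z_{\sigma,\zeta}$ converges to a set $Z_\sigma$. This set obeys the same bound on its size and contains all points where $\Phi\circ x_\sigma$ is not $C^1$. Off it, $r_\sigma(s)\ge\operatorname{dist}(s,Z_\sigma)/C$. Replacing $C$ by $2C$ proves (A.4). □

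The next lemma describes the limits of magnified graphs of $E$. It is related to Schechtman's theorem on limits of gradients [23]. For $\sigma=(x_0,\rho,H)\in K\times(0,\infty)^2$, put

$$P_\sigma(x)=\left(\frac{x-x_0}\rho,\frac{E(x)-E(x_0)}H\right),\qquad Q_\sigma(w)=\left(\frac{u(w)}\rho,\frac{\lambda(w)}H\right).$$

Let $\mathcal A_\sigma$ be the closure of

$$\{(P_\sigma(x),Q_\sigma(w)):\ x\in K,\ w\in A(x),\ \|P_\sigma(x)\|\le4,\ \|Q_\sigma(w)\|\le1\}.$$

These sets form a bounded definable family of nonempty compact sets.

**Lemma A.3.** *Suppose that $\mathcal A_{\sigma_i}\to\mathcal A$ in the Hausdorff metric. Put $\Gamma=\{p:(p,0)\in\mathcal A\}$ and $V(p)=\operatorname{span}\{q:(p,q)\in\mathcal A\}$. Then $\Gamma$ is a finite union of embedded $C^1$ submanifolds $\Sigma$ whose tangent spaces satisfy $T_p\Sigma\subset V(p)$ for every $p\in\Sigma$.*

*Proof.* By (F2), $\Gamma$ and $V$ are definable. We first show that every definable $C^1$ curve $p:(0,1)\to\Gamma$ satisfies $p'(s)\in V(p(s))$ for all but finitely many $s$.

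Choose definably a minimizer $x_\sigma(s)$ of $\|P_\sigma(x)-p(s)\|$ over $\{x\in K:\|P_\sigma(x)\|\le4\}$. Then $p_i=P_{\sigma_i}\circ x_{\sigma_i}$ converges uniformly to $p$. Take the sets $Z_{\sigma_i}$ of Lemma A.2(b). Enlarge them, keeping their sizes bounded, so that every coordinate of $p_i'$ is monotone on each complementary interval. Along a subsequence, they converge to a finite set $Z$.

Let $s\notin Z$. For a small fixed increment and large $i$, each coordinate of $p_i'(s)$ lies between the backward and forward difference quotients. Letting $i\to\infty$ and then shrinking the increment gives $p_i'(s)\to p'(s)$. By (A.4), for a small fixed $r>0$ and large $i$ we have $(p_i(s),rp_i'(s))\in\mathcal A_{\sigma_i}$. Hence $p'(s)\in V(p(s))$.

Now decompose $\Gamma$ into $C^1$ cells. A cell of dimension $d\ge1$ is the image of an open subset of $\mathbb R^d$ under a definable $C^1$ embedding $\pi$. Apply the preceding argument to coordinate segments. It shows that the definable set where $\partial_j\pi\notin V(\pi)$ has empty interior, so its closure has dimension less than $d$. Removing these closures leaves a manifold with the required property. The removed part is treated in the same way, by induction on dimension. □

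The following gradient inequality adapts Kurdyka's curve argument [24]. It applies to vectors that need not be gradients at any point.

**Lemma A.4.** *For every $E^*\in\mathbb R$, there are $c_0\in(0,1)$, $\theta\in(1/2,1)$, and $v_0>0$ with the following property. If $x\in K$, $v=E(x)-E^*\in(0,v_0)$, and*

$$|\langle g,u(w)\rangle-\lambda(w)|\le c_0v\quad\text{for all }w\in A(x),\tag{A.5}$$

*then $\|g\|\ge v^\theta$.*

*Proof.* By o-minimality, we may assume that $K$ meets the level $E^*+v$ for all small $v>0$, since otherwise there is nothing to prove. Regard $c_0\in(0,1)$ as a parameter. Let $\ell(c_0,v)$ be the infimum of $\|g\|$ over pairs $(x,g)$ with $x\in K$ on that level and satisfying (A.5). Such pairs exist, since any $g\in\sum_jD_j(x)$ qualifies.

Choose such a pair $(x(v),g(v))$, definably in $(c_0,v)$, with $\|g(v)\|\le\ell(c_0,v)+v$. Where the level misses $K$, let $x(v)$ be the centre of $K$. Lemma A.2(b) provides a constant $C$ that is independent of $c_0$. Now fix $c_0=1/(2C)$.

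For small $v$, the nearest exceptional point is $0$, so $(v/C)(\Phi\circ x)'(v)\in A(x(v))$. Since $(E\circ x)'=1$, (A.5) gives

$$|\langle g(v),x'(v)\rangle-1|\le\tfrac12.$$

The bounded definable curve $x$ has a limit at $0$. By (F1), $\|x(v)-x(0+)\|=O(v^r)$ for some $r\in(0,1)$. Lemma A.1 then gives $\|x'(v)\|=O(v^{r-1})$. Hence $\ell(c_0,v)\ge cv^{1-r}-v$, and $\theta=1-r/2$ works for small $v$. □

We turn to the learning paths. For $\delta>0$, a *$\delta$-path* is a pair of step functions $X:I\to K$ and $g:I\to\mathbb R^n$ on a compact interval, with the following two properties. Here $z$ denotes a primitive of $g$.

(P1) For each $t$, there are $y_j\in K$ with $\|y_j-X(t)\|\le\delta$ and $g(t)\in\sum_jD_j(y_j)$.

(P2) For $s\le t$, we have $\|X(t)-X(s)+z(t)-z(s)\|^2\le\delta(t-s+\delta)$.

Fix $\varepsilon\in(0,1)$. Write $v(t)=E(X(t))$ and $\omega(\tau)=\delta^{1-\varepsilon}(\tau+\delta)^\varepsilon$. Our aim is the inequality

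$$\frac{\|z(t)-z(s)\|^2}{2(t-s)}+v(t)-v(s)\le C\omega(t-s)\qquad(s<t\text{ in }I).\tag{A.6}$$

We first derive a consequence of it in which the constant does not depend on $C$.

**Lemma A.5.** *Suppose that a $\delta$-path satisfies* (A.6) *with some $C\ge1$. For $s,t\in I$ with $\tau=t-s\ge\delta$, put*

$$\bar g=\frac{z(t)-z(s)}\tau,\qquad H=(v(s)-v(t))^++C\omega(\tau).$$

*Then, for all $x\in K$ and $w\in A(x)$,*

$$|\langle\bar g,u(w)\rangle-\lambda(w)|\le c_1\big(H+|E(x)-v(s)|+\|x-X(s)\|\,\|\bar g\|\big),\tag{A.7}$$

*where $c_1\ge1$ depends only on $K$, $\varepsilon$, and the $E_j,D_j$.*

*Proof.* Let $\Xi$ be the extension of $w$ from Lemma A.2(a), and put $\xi=u\circ\Xi$. For $r\in[s,t]$, applying (A.6) on $[s,r]$ and $[r,t]$ gives $|v(r)-v(s)|\le H$. By (P1), (A.2), and the Lipschitz property of $\Xi$,

$$|\langle g(r),\xi(X(r))\rangle-\lambda(\Xi(X(r)))|\le c\delta.$$

Since $\delta\le H$, (A.3) yields

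$$\Big|\int_s^t\langle g(r),\xi(X(r))\rangle\,dr-\tau\lambda(w)\Big|\le c\tau\big(H+|E(x)-v(s)|\big).\tag{A.8}$$

Choose $m\ge0$ with $\delta\le2^{-m}\tau<2\delta$. For $0\le q\le m$, divide $[s,t]$ into $2^q$ intervals $[r,r+h]$ of equal length $h$, and put

$$S_q=\sum\langle z(r+h)-z(r),\xi(X(r))\rangle.$$

Write $\Delta z$ and $\Delta X$ for the increments on these intervals. Since $h\ge\delta$, we have $\delta\le C\omega(h)\le2\cdot2^{-q\varepsilon}H$. When (A.6) is summed over the intervals, the values of $v$ telescope. Together with (P2), this gives

$$\sum\|\Delta z\|^2\le2hH+2\tau C\omega(h)\le6\tau H2^{-q\varepsilon},$$

$$\sum\|\Delta X\|^2\le2\sum\|\Delta z\|^2+4\delta\tau\le20\tau H2^{-q\varepsilon}.$$

Each interval of level $q-1$ contributes one term to $S_q-S_{q-1}$: the inner product of the increment of $\xi\circ X$ on its first half with the increment of $z$ on its second half. By the Cauchy–Schwarz inequality,

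$$|S_q-S_{q-1}|\le11L\tau H2^{-q\varepsilon}.$$

Thus $|S_m-S_0|\le c\tau H$. On each interval of level $m$, (P2) shows that $X$ varies by at most $c\delta$. So $S_m$ differs from the integral in (A.8) by at most $c\delta\tau$. Finally, $S_0=\tau\langle\bar g,\xi(X(s))\rangle$ and $\|\xi(X(s))-u(w)\|\le L\|x-X(s)\|$. This proves (A.7). □

**Lemma A.6.** *There is a constant $C\ge1$ such that* (A.6) *holds for every $\delta>0$ and every $\delta$-path.*

*Proof.* By (P2), the left side of (A.6) is at most $c(t-s+\delta)$. Hence, for each path, the supremum of its ratio to $\omega(t-s)$ is finite. Suppose that there are $\delta_i$-paths whose suprema $C_i\ge1$ tend to infinity.

*Step 1: rescaling.* Restrict the $i$th path to an interval on which the ratio is at least $C_i/2$. Translate this interval to $[0,T_i]$, and take $z_i(0)=0$. The bound just mentioned gives $T_i/\delta_i\to\infty$. Put

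$$H_i=(v_i(0)-v_i(T_i))^++C_i\omega_i(T_i),\qquad\rho_i=\sqrt{T_iH_i},\qquad\sigma_i=(X_i(0),\rho_i,H_i).$$

For $s\in[0,1]$, define

$$(\hat x_i(s),\hat v_i(s))=P_{\sigma_i}(X_i(T_is)),\qquad\hat z_i(s)=z_i(T_is)/\rho_i.$$

Since $\delta_i/H_i\to0$, (P2) shows that $\hat x_i+\hat z_i\to0$ uniformly. Inequality (A.6) with constant $C_i$ gives $|\hat v_i|\le1$ and

$$\frac{\|\hat z_i(t)-\hat z_i(s)\|^2}{2(t-s)}+\hat v_i(t)-\hat v_i(s)\le\left(t-s+\frac{\delta_i}{T_i}\right)^\varepsilon.$$

Pass to a subsequence such that $\mathcal A_{\sigma_i}$ converges to a set $\mathcal A$. Let $p(s)=(\hat x(s),\hat v(s))$ be the pointwise limit of $(\hat x_i(s),\hat v_i(s))$ along a fixed nonprincipal ultrafilter. Then $p(0)=0$, $|\hat v|\le1$, and

$$\frac{\|\hat x(t)-\hat x(s)\|^2}{2(t-s)}+\hat v(t)-\hat v(s)\le(t-s)^\varepsilon\qquad(s<t).\tag{A.9}$$

In particular, $\hat x$ is continuous and $\|p(s)\|\le\sqrt7<4$. So $p(s)$ belongs to the set $\Gamma$ of Lemma A.3.

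The choice of the intervals gives $\|\hat x(1)\|^2+2\hat v(1)\ge1-(-\hat v(1))^+$. For either sign of $\hat v(1)$, this implies

$$\|\hat x(1)\|^2+\hat v(1)\ge\tfrac12.\tag{A.10}$$

*Step 2: a constraint on the limit.* Let $s<t$ and $(p(s),(u,\lambda))\in\mathcal A$. There are $x_i\in K$ and $w_i\in A(x_i)$ with $P_{\sigma_i}(x_i)\to p(s)$ and $Q_{\sigma_i}(w_i)\to(u,\lambda)$. For large $i$, apply Lemma A.5 to them on $[T_is,T_it]$, and divide by $H_i$. On this interval,

$$\bar g=\frac{H_i}{\rho_i}\cdot\frac{\hat z_i(t)-\hat z_i(s)}{t-s}.$$

Hence the last two terms of (A.7), divided by $H_i$, tend to zero along the ultrafilter. Writing $h=t-s$ and $\Delta p=(\Delta x,\Delta v)=p(t)-p(s)$, we obtain

$$|\langle\Delta x,u\rangle+h\lambda|\le c_1h\left(|\Delta v|+h^\varepsilon\right).\tag{A.11}$$

*Step 3: choice of a time.* Put $y=\hat x(1)$ and

$$\psi(s)=\hat v(s)+2\langle y,\hat x(s)\rangle-\left(\|y\|^2+\tfrac14\right)s.$$

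Then $\psi(0)=0$, and $\psi(1)\ge1/4$ by (A.10). By (A.9),

$$\limsup_{t\downarrow s}\psi(t)\le\psi(s)\le\liminf_{t\uparrow s}\psi(t).$$

For $r\in(0,1/4)$, let $s_r=\sup\{s:\psi(s)\le r\}$. The second inequality gives $\psi(s_r)\le r$, so $s_r<1$. Since $\psi>r$ on $(s_r,1]$, the first inequality shows that $\psi(s_r)=r$ and that $\psi$ is right continuous at $s_r$. Hence $p$ is right continuous there too.

The times $s_r$ are distinct. So one manifold $\Sigma$ of Lemma A.3 contains $p(s_r)$ for uncountably many of them. A subset of $\mathbb R$ has only countably many points isolated from the right. We can therefore choose one of these times $s$, and a sequence of times $t\downarrow s$, such that

$$p(s),p(t)\in\Sigma,\qquad p(t)\to p(s),\qquad\psi(t)>\psi(s).$$

*Step 4: contradiction.* Along this sequence, the right side of (A.11) is $o(h)$. Choose a basis of $V(p(s))$ among the vectors to which (A.11) applies. Since $T_{p(s)}\Sigma\subset V(p(s))$, we get

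$$\langle\Delta x,u\rangle+h\lambda=o(h)\,\|(u,\lambda)\|\quad\text{uniformly for }(u,\lambda)\in T_{p(s)}\Sigma.\tag{A.12}$$

In particular, $(0,1)$ is not tangent to $\Sigma$ at $p(s)$. Limits of unit chords are tangent, so $\|\Delta p\|=O(\|\Delta x\|)$. Moreover, $\Delta p$ differs from its projection on $T_{p(s)}\Sigma$ by $o(\|\Delta p\|)$. Inserting this projection in (A.12) yields

$$\|\Delta x\|^2+h\Delta v=o\left(\|\Delta x\|^2+h^2\right).$$

On the other hand, $\psi(t)>\psi(s)$ is equivalent to

$$\|\Delta x\|^2+h\Delta v>\|\Delta x-hy\|^2+\tfrac14h^2.$$

The right side is a fixed positive definite quadratic form in $(\Delta x,h)$. The two estimates are incompatible, and the lemma follows. □

We can now prove the theorems. Given a sequence (4.3), put $X(t)=W^k$ and $g(t)=g^k$ for $t_k\le t<t_{k+1}$. Suppose that, on a range of indices, all points lie in $K$, all rates are at most $\delta_0$, and (5.1) holds with $\delta_0$ in place of $Mk^{-b}$. Rounding $s$ and $t$ down to grid times gives

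$$\|X(t)-X(s)+z(t)-z(s)\|\le\sqrt{\delta_0(t-s+\delta_0)}+2B\delta_0.$$

So on this range we have a $\delta$-path with

$$\delta=(1+2B)^2\delta_0.\tag{A.13}$$

*Proof of Theorem 5.1.* Take $\delta_0=\eta$ and apply Lemma A.6 on $[t_k,t_l]$. Here $z(t_l)-z(t_k)=W^k-W^l$ and $\omega(t_l-t_k)\le2\delta(l-k)^\varepsilon$. This gives (5.2). □

*Proof of Theorem 5.2.* Choose $K$ containing all $W^k$ and $W^{k,j}$. After decreasing $b$ and increasing $M$, we may assume that $1/2<b<1$ and $\eta_k\le Mk^{-b}$. Define $\kappa>0$ by $1+2\kappa=b/(1-b)$. Since $t_{k+1}=O(k^{1-b})$, (A.13) shows that, for large $s$, the pair $(X,g)$ is a $\delta$-path on every compact subinterval of $[s,\infty)$, with $\delta=cs^{-1-2\kappa}$.

Take $\varepsilon=\kappa/(2+2\kappa)$. Then $\omega(s)=O(s^{-1-\kappa})$, and Lemma A.6 gives

$$\frac{\|z(t)-z(s)\|^2}{2(t-s)}+v(t)-v(s)\le cs^{-1-\kappa}\qquad(s<t\le2s).\tag{A.14}$$

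Summing over dyadic intervals, we obtain $v(t)\le v(s)+cs^{-1-\kappa}$ for all $t\ge s$. Since $v$ is bounded, it converges. Subtracting a constant from $E$, we may assume that the limit is $0$. Then

$$v(s)\ge-cs^{-1-\kappa}.\tag{A.15}$$

Next we bound $v$ from above. Take $c_0$ and $\theta$ from Lemma A.4 with $E^*=0$, and put $c_2=c_0/(2c_1)$. Fix $q\in(1,2]$ with $q^{-2}\ge1-c_2$. Let $s$ be large with $v(s)>0$, and let $\bar g$ and $H$ be as in Lemma A.5 on $[s,qs]$.

Suppose first that $H\le2c_2v(s)$. Lemma A.5 with $x=X(s)$ shows that $\bar g$ satisfies (A.5). By Lemma A.4 and (A.6),

$$v(s)^{2\theta}\le\|\bar g\|^2\le\frac{2H}{(q-1)s}\le\frac{c\,v(s)}s.$$

Hence $v(s)\le cs^{-1/(2\theta-1)}$.

Suppose next that $H>2c_2v(s)$. Then one of the two terms of $H$ exceeds $c_2v(s)$. So either $v(qs)\le q^{-2}v(s)$ or $v(s)\le cs^{-1-\kappa}$.

Choose $\gamma>0$ with $1+2\gamma\le\min\{2,\,1+\kappa,\,1/(2\theta-1)\}$. Using (A.14), we obtain in every case, including $v(s)\le0$,

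$$v(qs)\le\max\left\{q^{-2}v(s),\ cs^{-1-2\gamma}\right\}.$$

By induction, $v(s_i)\le cs_i^{-1-2\gamma}$ for $s_i=q^is_0$, where $s_0$ is large and fixed. Together with (A.14) and (A.15), this gives $|v(t)|=O(t^{-1-2\gamma})$.

Now (A.14) and (P2) imply

$$\|z(t)-z(s_i)\|+\|X(t)-X(s_i)\|\le cs_i^{-\gamma}\qquad(s_i\le t\le s_{i+1}).\tag{A.16}$$

These bounds form a geometric series. Therefore $X(t)$ converges to a point $W^*$, and (5.4) holds.

Finally, (A.16) shows that the average of $g$ over $[s_i,s_{i+1}]$ tends to zero. The $D_j$ are locally bounded and have closed graphs, so the distance from $g(t)$ to the compact set $\sum_jD_j(W^*)$ tends to zero. Hence its convex hull contains $0$. This proves (5.3). □

*Proof of Theorem 5.3.* (a) We verify $(A4)$. It is trivial in the batch mode without momentum. In the cyclic mode $e^k=0$, and local boundedness of the $D_j$ gives $\|W^{k,j}-W^k\|=O(\eta_k)$.

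In the stochastic mode, put $g^k=\sum_jg_j(W^k)$. Fix an integer $R$ and $b\in(1/2,a)$. The vectors

$$\tilde e^k=(G^k-g^k)\mathbf 1_{\{\|W^k\|\le R\}}$$

are uniformly bounded martingale differences. For $m\in\mathbb Z$, let $\Omega_{k,m}$ be the event that some $l$ with $2^{m-1}<t_l-t_k\le2^m$ satisfies

$$\Big\|\sum_{i=k}^{l-1}\eta_i\tilde e^i\Big\|^2>k^{-b}2^{m-1}.$$

By boundedness, this event is empty unless $2^m\ge ck^{-b}$. For the relevant $l$, we have $\sum_{i=k}^{l-1}\eta_i^2\le c\min\{k^{-a}2^m,1\}$. The maximal Azuma–Hoeffding inequality, applied to each coordinate, gives

$$\mathbb P(\Omega_{k,m})\le2n\exp\left(-c\max\{k^{a-b},\,k^{-b}2^m\}\right).$$

The sum over $m$ is $O(\log(k+1)\exp(-ck^{a-b}))$, which is summable in $k$. By the Borel–Cantelli lemma, $(A4)$ holds almost surely on the event $\sup_k\|W^k\|\le R$. Take the union over $R$.

Momentum adds to $e^k$ the term

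$$m^k-G^k=\frac\nu{1-\nu}\left(m^{k-1}-m^k\right).$$

If the weights are bounded, so is $m^k$. For nonincreasing rates, summation by parts gives $\|\sum_{i=k}^{l-1}\eta_i(m^{i-1}-m^i)\|\le c\eta_k$. Since $\eta_k^2\le\eta_k(t_l-t_k)$, $(A4)$ remains valid. Theorem 5.2 now proves (a).

(b) By (3.3), $\sum_jg_j(W^k)\in\partial E(W^k)$. Apply Theorem 5.2 with the single summand $E$ and the convex-valued field $\partial E$.

(c) Let $K$ contain the closed unit neighborhood of $S=\{W:E(W)\le E(W^1)+1\}$, and require $\eta_0\le1/B$. If $W^1,\dots,W^{l-1}\in S$, then $W^l\in K$. Apply Theorem 5.1 with $\varepsilon=1/4$ to the index blocks $[2^i,2^{i+1}]$, truncating the last at $l$. This gives

$$E\left(W^l\right)\le E\left(W^1\right)+C\eta_0\sum_{i\ge0}2^{-i(a-1/4)}.$$

For small $\eta_0$, the last term is at most $1$, so $W^l\in S$. By induction, the sequence stays in the bounded set $S$. □
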